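# Convergence of Hybrid Reinforcement Learning for Hard Latency Constrained Scheduling without Markov or Mixing Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-latency traffic is often periodic or arrives in heavy-tailed bursts, whereas convergence proofs for reinforcement learning (RL) schedulers assume a geometrically ergodic Markov model. Under that assumption, Zhang, Liu and Wang showed that every limit point of their hybrid algorithm HRL-RSHLC is a Karush–Kuhn–Tucker (KKT) point. We analyze the same recursion when traffic and channels are driven by an arbitrary hidden input sequence. For analytic policy networks, we prove KKT convergence whenever the algorithm's running average evaluates fixed policies correctly on average, and we prove a matching converse. In particular, convergence holds for all stationary inputs if and only if the policy step size is $O(1/l)$. With step size $l^{-\kappa}$, it holds for all regenerative inputs with cycle length $X$ if and only if $\mathbb E X^{1/\kappa}<\infty$. A simple output rule recovers KKT convergence for all stationary inputs and all admissible step sizes. We also give conditions under which the whole sequence converges to a single KKT point.

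## I. Introduction

### A. Background

Services such as extended reality (XR) discard a packet that misses its deadline, so a scheduler must be judged by what it delivers on time. Zhang, Liu and Wang [1] modeled this task as an average-cost Markov decision process (MDP). Their algorithm, HRL-RSHLC, optimizes a deep neural network (DNN) policy together with the probabilities of reusing old and expert policies. Their main theorem states that every limit point of the iterates is almost surely a KKT point.

That theorem requires queues and channels to form a time-homogeneous, uniformly geometrically ergodic Markov chain. The traffic that motivates the algorithm often violates this requirement. XR frames are nearly periodic, measured burst lengths have heavy tails [2], and a sum-of-sinusoids fading channel does not mix at all. Non-stationary environments are left open in [1]. This paper determines which inputs the algorithm tolerates.

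### B. Related Works

Two lines of research are relevant.

*1) Policy optimization:* HRL-RSHLC builds on the successive convex approximation method of [3]. The authors in [4] added long-term constraints and a critic, and proved that limit points are KKT points up to a critic error. Finite-time bounds for average-reward policy gradient were given in [5], [6], and constrained optimization with iterate-dependent Markov noise was studied in [7]. All of these works use a time-homogeneous Markov model. Input-driven MDPs were used in [8] to design baselines. The authors in [9] allowed non-Markovian dynamics and proved almost sure stationarity by a supermartingale argument. Such arguments need a summable conditional bias, which a single run of a non-mixing input need not provide.

*2) Stochastic approximation:* The classical theory assumes that errors in the update direction average out over step-size windows [10], [11]. For additive noise, conditions of this kind are also necessary [12]. The link between ergodic noise and harmonic step sizes is classical as well; see [13]. Additive long-range dependent noise was treated in [14], [15], and non-Markovian environments in [16]. We borrow the window idea from [10], the Sard-type condition from [17], and the use of Łojasiewicz inequalities from [18], [19]. These results do not directly cover HRL-RSHLC. Its data depend on its past actions, and a gradient average that may be inconsistent passes through a nonlinear projection.

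### C. Contributions

- **KKT convergence without Markov or mixing inputs:** We replace ergodicity of the whole system by two conditions. The controlled state must forget its past *given the input*, which we verify for deadline queues. Running averages of the costs of *fixed* policies must be correct on average. No averaging condition is imposed on gradients (Theorem 1).
- **Exact step-size thresholds:** The second condition has a converse (Theorem 2). It yields necessary and sufficient step-size conditions for stationary and regenerative inputs (Theorem 3). To our knowledge, these are the first such characterizations for average-cost policy optimization.
- **A stronger conclusion in the original model:** Take the setting of [1], analytic networks, and step sizes $l^{-\kappa_1}$ and $l^{-\kappa_2}$. The range $1/2<\kappa_1<\kappa_2\le1$ widens to $0<\kappa_1<\kappa_2\le1$. If $\kappa_1+2\kappa_2>2$, the iterates have finite path length and converge to one KKT point.

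Sections II and III give the model and the problem, and Section IV recalls the algorithm. Section V states the convergence theorems, Section VI applies them to traffic classes, and Section VII concludes. The remaining proofs are in the supplementary material at the end.

## II. System Model

### A. Input-Driven Dynamics

Let $\xi=(\xi_l)_{l\ge1}$ be an input sequence that the actions do not influence and that the agent need not observe. Given $\xi$, the state $s_l$, action $a_l$ and cost $c_l$ obey

$$s_{l+1}\sim P(\cdot\mid s_l,a_l,\xi_l),\qquad c_l=c(s_l,a_l,\xi_l)\in[-1,1].\tag{1}$$

The law of $s_1$ is arbitrary. A constant input gives the time-homogeneous model of [1]. Probabilities are conditional on $\xi$, except where a law for $\xi$ is specified.

For a policy $\pi_\theta$, let $P_l^\theta$ be the state transition kernel in slot $l$. We say that the state *forgets* if there are $\lambda\ge1$ and $\rho\in(0,1)$ such that

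$$\|\sigma P_l^\theta\cdots P_{l+n-1}^\theta\|_1\le\lambda\rho^n\|\sigma\|_1\tag{2}$$

for all $l,n,\theta$ and all signed measures $\sigma$ of total mass zero. Here $\|\cdot\|_1$ is the total variation norm. Condition (2) does not restrict the memory of the input.

### B. Traffic and Queue Dynamics

The scheduling problem of [1] has $K$ users with deadlines $D_i\le D$ and bounded packet sizes. The state lists the original and remaining sizes of the packets that reached user $i$ in the last $D_i$ slots. It also contains the channel and, if desired, a channel estimate. The policy may read any part of the state. The action is a vector of priority weights, and the cost is the negative on-time throughput, suitably scaled.

Let $\xi_l$ specify the arrival probabilities, packet-size laws and channel law of slot $l+1$. Given $\xi$, the users' arrivals and the channel are drawn independently of each other and of the past. The channel law may be a point mass, so any exogenous channel process is allowed.

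**Proposition 1** *(Hard deadlines imply forgetting).* If all arrival probabilities are at most $1-\epsilon_0$, where $0<\epsilon_0<1$, then (2) holds with $\rho=(1-\epsilon_0^{KD})^{1/D}$ and $\lambda=\rho^{-D}$.

*Proof.* With probability at least $\epsilon_0^{KD}$, no packet arrives in $D$ consecutive slots. The queue part of the state is then zero, and the channel part has a law that does not depend on the initial state. So the rows of each $D$-step kernel share a component of mass $\epsilon_0^{KD}$. Such a kernel contracts zero-mass measures by the factor $1-\epsilon_0^{KD}$. ∎

## III. Hybrid RL Framework and Problem Formulation

### A. Problem Formulation

Let $f_l(\theta)=\mathbb E_\theta c_l$ be the expected cost in slot $l$ when $\pi_\theta$ is used throughout. The problem is

$$\min_{\theta\in\Theta}\ J(\theta)\triangleq\lim_{T\to\infty}\frac1T\sum_{l=1}^Tf_l(\theta),\tag{3}$$

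where $\Theta$ is compact and convex. We use orthonormal coordinates in the affine hull of $\Theta$, so that $\Theta\subset\mathbb R^{n_\theta}$ has nonempty interior. With $N_\Theta$ denoting the normal cone, the set of KKT points is

$$\mathcal K=\{\theta\in\Theta:-\nabla J(\theta)\in N_\Theta(\theta)\}.$$

### B. Hybrid Policy

The hybrid policy of [1] is

$$\pi_\theta=p_0\pi_{\gamma_0}+\sum_{n=1}^{N+1}p_n\pi_n,\qquad\theta=[p;\gamma_0].$$

Here $p$ is a probability vector, $\pi_{\gamma_0}$ is the new Gaussian DNN policy, and $\pi_1,\dots,\pi_{N+1}$ are fixed old and expert policies. Since [1] assumes compact state and action spaces, we restrict the Gaussians to the action box and renormalize them. Our results apply to any system (1) and any policy class that satisfy Assumption 1 below.

## IV. The HRL-RSHLC Algorithm

### A. Summary of the Algorithm

Write $\psi_\theta(s,a)=\nabla\log\pi_\theta(a\mid s)$. Start from any $\theta^1\in\Theta$ and $\tilde g^0=0$. In slot $l$, the agent draws $a_l\sim\pi_{\theta^l}(\cdot\mid s_l)$. With $L=L_l$, it uses its last $2L$ experiences to form

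$$\bar J^l=\frac1{2L}\sum_{t=l-2L+1}^{l}c_t,\qquad
\bar g^l=\frac1L\sum_{u=l-2L+1}^{l-L}\psi_{\theta^l}(s_u,a_u)\sum_{t=u}^{u+L-1}(c_t-\bar J^l).\tag{4}$$

We set $\bar g^l=0$ while $l<2L$. For a constant $\varsigma>0$, the update is

$$\begin{aligned}
\tilde g^l&=(1-\chi_l)\tilde g^{l-1}+\chi_l\bar g^l,\\
\theta_c^l&=\arg\min_{\theta\in\Theta}\ \langle\tilde g^l,\theta-\theta^l\rangle+\varsigma\|\theta-\theta^l\|^2,\\
\theta^{l+1}&=\theta^l+\eta_ld_l,\qquad d_l=\theta_c^l-\theta^l.
\end{aligned}\tag{5}$$

*Remark 1.* In [1], the sample mean $\bar J^l$ is printed with the factor $1/L$. We read it as $1/(2L)$, as in [3]. This baseline is correlated with the scores in (4), so $\tilde g^l$ tracks *half* of the gradient (Lemma 1). The factor only rescales $\varsigma$.

### B. An Output Rule

The following rule selects one of $\theta^1,\dots,\theta^T$. It needs no further interaction and does not affect the recursion.

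1. Give $\theta^l$ the weight $\eta_l$, and take a fixed box containing $\Theta$.
2. Halve the box $T$ times, cycling through the coordinates. Each time, keep a half of largest total weight.
3. Output any iterate $\hat\theta^T$ in the final box.

## V. Convergence and Performance Analysis

### A. Key Assumptions

**Assumption 1** *(Problem structure).*

1. The state forgets in the sense of (2).
2. The limit in (3) exists for every $\theta$.
3. $\pi_\theta(\cdot\mid s)$ is a positive density with respect to a fixed finite measure. The score $\psi_\theta$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.

The ergodicity assumption of [1] implies items 1 and 2. Item 3 replaces the smoothness assumptions that [1] places on $\pi_\theta$ and $J$. It holds for the hybrid policy when the activations are twice continuously differentiable and the variances are bounded away from zero.

We call the problem *analytic* if $\Theta$ is semialgebraic and the maps $\theta\mapsto\pi_\theta(a\mid s)$ have uniformly bounded holomorphic extensions to a common complex neighborhood of $\Theta$. By compactness, this covers the hybrid policy with tanh, sigmoid or softplus activations and weights in a box.

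**Assumption 2** *(Step sizes and buffer length).*

1. The positive sequences $\chi_l$ and $\nu_l=\eta_l/\chi_l$ are nonincreasing and tend to zero. Moreover, $\eta_1\le\chi_1=1$, $\sum_l\eta_l=\infty$, and $1/\chi_{l+1}\le1/\chi_l+1$.
2. The positive integers $L_l$ are nondecreasing, $L_l\to\infty$, and $\chi_lL_l^3\log l\to0$.

No square summability is required. The *power schedule* is

$$\chi_l=l^{-\kappa_1},\qquad\eta_l=l^{-\kappa_2},\qquad0<\kappa_1<\kappa_2\le1,$$

with $L_l$ nondecreasing, polylogarithmic, and eventually at least $\log l/\log(1/\rho)$. For instance, $L_l=\lceil\log^2(l+1)\rceil$ works for every $\rho$. The choice $\chi_l=1/l$, $\eta_l=1/(l+l\log l)$ is also admissible.

### B. Convergence of HRL-RSHLC

Let $F$ be the averaging filter used in (5):

$$(Fx)_l=(1-\chi_l)(Fx)_{l-1}+\chi_lx_l,\qquad(Fx)_0=0.$$

Define

$$\hat J_l(\theta)=(Ff(\theta))_l,\qquad\delta_l=\sup_{\theta\in\Theta}|\hat J_l(\theta)-J(\theta)|.\tag{6}$$

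Thus $\delta_l$ is the largest bias with which the filter evaluates a fixed policy. It does not depend on the iterates. Put

$$S_l=1+\sum_{t\le l}\eta_t,\qquad b_l=\chi_lL_l^3+\rho^{2L_l}.$$

A *window* is an interval $I$ of integers with $1\le\sum_{l\in I}\eta_l\le2$. We use three evaluation conditions of increasing strength:

- **(E1)** $\sum_{l\le T}\eta_l\delta_l=o(S_T)$.
- **(E2)** $\sum_{l\in I}\eta_l\delta_l\to0$ over windows $I$ as $\min I\to\infty$.
- **(E3)** $\sum_lS_l^q\eta_l(\delta_l+b_l)<\infty$, for a specified $q\ge0$.

The first lemma identifies what the gradient average tracks, for every input.

**Lemma 1** *(Tracking of the filtered objective).* Under Assumptions 1 and 2, there is a constant $C$ such that

$$\|2\tilde g^l-\nabla\hat J_l(\theta^l)\|^2\le C\big(F(\nu^2\|d\|^2)\big)_l+\epsilon_l,\tag{7}$$

where $0\le\epsilon_l\to0$ almost surely and $\mathbb E\epsilon_l\le C(b_l+(Fb)_l)$. In particular, the left side tends to zero almost surely.

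The proof is in Section S2. We can now state the main theorem.

**Theorem 1** *(Convergence under general inputs).* Let Assumptions 1 and 2 hold. From any initial point, the following statements hold almost surely.

1. Under (E1), every limit point of $\{\hat\theta^T\}$ is a KKT point.
2. Under (E2), if $J(\mathcal K)$ has empty interior, then $J(\theta^l)$ converges and every limit point of $\{\theta^l\}$ is a KKT point. For an analytic problem $J(\mathcal K)$ is finite, so (E2) alone suffices.
3. Under (E3) with $q=0$, the conclusion of part 2 holds with no condition on $J(\mathcal K)$.
4. If the problem is analytic and (E3) holds with some $q>1$, then $\sum_l\|\theta^{l+1}-\theta^l\|<\infty$ and $\theta^l$ converges to a single KKT point.

The proof is in Section S3. The next theorem shows that if (E2) fails, the same dynamics carry a linear problem on which the algorithm fails.

**Theorem 2** *(Converse).* Let Assumptions 1 and 2 hold, and suppose that (E2) fails. Then there is a problem with the same input, states and transitions, and with one extra action bit, that has the following properties. It satisfies Assumption 1. Its only parameter is a reuse probability $p\in[0,1]$, and its objective is affine with the unique KKT point $p=0$. Yet $\limsup_lp^l>0$ almost surely, from every initial point.

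The proof is in Section S4.

*Remark 2 (Difference from the related work).* The analyses in [1], [3] first prove that the gradient average is consistent. Condition (E2) does not require $\delta_l\to0$, so long bursts may mislead the gradient average infinitely often. Only the total step size spent in such periods matters.

## VI. Performance Evaluation under Burst Traffic

### A. Step-Size Thresholds

We call an input *bad* if it drives an analytic problem of the form (1), satisfying Assumption 1, on which $\{\theta^l\}$ almost surely has a limit point outside $\mathcal K$. A stationary input is *regenerative* if, after a finite delay, it splits into i.i.d. cycles whose length $X$ has finite mean. A stationary ON/OFF renewal source is an example.

**Theorem 3** *(Admissible inputs).* Let Assumptions 1-1), 1-3) and 2 hold. For a random input, let the constants in (2) be nonrandom.

1. *Polynomial averaging.* Suppose that $\sup_\theta|\sum_{l\le T}(f_l(\theta)-J(\theta))|=O(T^\zeta)$ with $0\le\zeta<1$. Constant and periodic inputs satisfy this with $\zeta=0$. For the power schedule:
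   - (E2) holds if $\kappa_1>\zeta$;
   - (E3) holds with $q=0$ if $\kappa_1+\kappa_2>1+\zeta$;
   - (E3) holds with some $q>1$ if $\kappa_1+2\kappa_2>2+\zeta$.
2. *Arbitrary inputs.* If $\chi_l=O(1/l)$, then (E2) holds whenever the limit (3) exists. If $l\chi_l\to\infty$, there is a bad deterministic input.
3. *Stationary inputs.* For every strictly stationary input, almost surely the limit (3) exists and (E1) holds. If $\eta_l=O(1/l)$, then (E2) also holds almost surely. Otherwise there is a bad stationary ergodic input.
4. *Regenerative inputs.* Let $\eta_l=l^{-\kappa_2}$ with $0<\kappa_2<1$. If $\mathbb EX^{1/\kappa_2}<\infty$, then (E2) holds almost surely. Otherwise there is a bad regenerative input with the same law of $X$.

The proof is in Section S5.

### B. Discussions

Table I combines Theorems 1 and 3.

**Table I. When every limit point of $\{\theta^l\}$ is a KKT point, for all analytic problems**

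| Input class | Condition | Status |
|---|---|---|
| Constant or periodic | None beyond Assumption 2 | Always holds |
| Regenerative, $\eta_l=l^{-\kappa_2}$ | $\mathbb EX^{1/\kappa_2}<\infty$ | Necessary and sufficient |
| Stationary | $\sup_ll\eta_l<\infty$ | Necessary and sufficient |
| Any input for which (3) exists | $\sup_ll\chi_l<\infty$ | Sufficient; fails if $l\chi_l\to\infty$ |

*1) The original model:* The exponents proposed in [1] satisfy $\kappa_1+\kappa_2>1$. Theorem 1-3) therefore contains the conclusion of [1] for the power schedule and smooth scores. It needs neither analyticity nor a small initial step, and it extends to periodic traffic.

*2) Heavy-tailed bursts:* If $\Pr(X>x)\asymp x^{-\beta}$ with $\beta>1$, the threshold is $\kappa_2>1/\beta$. The value $\kappa_2=0.7$ used in the simulations of [1] is thus guaranteed to work exactly when $\beta>10/7$. For heavier tails, one can take $\kappa_2=1$ or keep $\kappa_2=0.7$ and use the output rule.

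## VII. Conclusions

HRL-RSHLC needs neither Markov nor mixing traffic. With deadline queues and an analytic policy network, its limit points are KKT points once its averaging filter evaluates fixed policies correctly over step-size windows. This gives exact step-size thresholds for stationary and regenerative inputs.

The results are asymptotic and do not improve finite-time bounds for Markov models. The smoothness assumption excludes ReLU networks. The converse statements concern the class (1), and do not assert failure on a particular scheduling instance.

## Supplementary Material

Throughout, $C$ is a deterministic constant that may change from line to line. It may depend on the problem and the schedule, but not on time indices or on $\theta$.

### S1. Preliminary Estimates

Write $(Fx)_l=\sum_{t\le l}w_{l,t}x_t$, where $w_{l,t}=\chi_t\prod_{j=t+1}^l(1-\chi_j)$.

**Lemma 2** *(The filter).*

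(a) We have $\sum_tw_{l,t}=1$, $0\le w_{l,t}\le\chi_l$, and
$$\|(Fx)_l\|\le\chi_l\max_{a\le l}\Big\|\sum_{t=a}^lx_t\Big\|.$$
If $x_l\to0$, then $(Fx)_l\to0$.

(b) If $|x_l|\le B$ for all $l$, then $\big|\sum_{l=a}^T\eta_l((Fx)_l-x_l)\big|\le4B\nu_a$.

(c) Let $\omega_l=\min(S_l,M)^q$ with $q\in[0,2]$ and $M\ge1$. For $x_l\ge0$,
$$\sum_{l\le T}\omega_l\eta_l(Fx)_l\le C\sum_{l\le T}\omega_l\eta_lx_l,$$
with $C$ independent of $M$ and $T$.

*Proof.* (a) The weights sum to one because $\chi_1=1$. The condition $1/\chi_{t+1}\le1/\chi_t+1$ makes them nondecreasing in $t$, with last weight $\chi_l$. Summation by parts gives the inequality. The last claim follows from $w_{l,t}\le\chi_l\to0$.

(b) The recursion gives
$$\eta_l(x_l-(Fx)_l)=(\nu_l-\eta_l)\big((Fx)_l-(Fx)_{l-1}\big).$$
Sum by parts against the two nonincreasing sequences $\nu_l$ and $\eta_l\le\nu_l$.

(c) For $l\ge t$ we have $\omega_l/\omega_t\le\exp(2\sum_{j=t+1}^l\eta_j)$ and $\eta_l\chi_t\le\eta_t\chi_l$. Also $4\eta_j\le\chi_j$ for all but finitely many $j$. Hence
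$$\sum_{l\ge t}\omega_l\eta_lw_{l,t}\le C\omega_t\eta_t\sum_{l\ge t}\chi_l\exp\Big(-\frac12\sum_{j=t+1}^l\chi_j\Big).$$
The last sum is at most $1+\int_0^\infty e^{-x/2}dx$. ∎

Let $\mu_u^\theta$ be the law of $s_u$ under the fixed policy $\pi_\theta$. For $t\ge u$, define

$$k_{u,t}(\theta,s)=\mathbb E_\theta[\psi_\theta(s_u,a_u)c_t\mid s_u=s],\qquad h_{u,t}(\theta)=\int k_{u,t}(\theta,s)\,\mu_u^\theta(ds).$$

Put $H_u=\sum_{t\ge u}h_{u,t}$.

**Lemma 3** *(From values to gradients).*

(a) We have $\|k_{u,t}\|\le C\rho^{t-u}$. The maps $\nabla f_l$ and $H_l$ are bounded and Lipschitz, uniformly in $l$, and
$$\Big\|\sum_{l=a}^T(H_l-\nabla f_l)(\theta)\Big\|\le C.\tag{8}$$
This part does not use Assumption 1-2).

(b) $J$ has a Lipschitz gradient, and $\sup_\theta\|\nabla\hat J_l(\theta)-\nabla J(\theta)\|^2\le C\delta_l$.

*Proof.* (a) By Assumption 1-3), $\pi_\theta(\cdot\mid s)$ and $\nabla\pi_\theta(\cdot\mid s)$ are bounded and Lipschitz in $L^1$, and $\int\nabla\pi_\theta\,da=0$. By (2), a product of $n$ consecutive kernels with a common parameter multiplies the oscillation of a function by at most $\lambda\rho^n$.

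Let $V_{u,t}^\theta(s)=\mathbb E_\theta[c_t\mid s_u=s]$. Then $\operatorname{osc}V_{u,t}^\theta\le C\rho^{t-u}$. The difference $V_{u,t}^\theta-V_{u,t}^{\theta'}$ equals

$$\sum_{j=u}^{t-1}P_u^{\theta'}\cdots P_{j-1}^{\theta'}(P_j^\theta-P_j^{\theta'})V_{j+1,t}^\theta+P_u^{\theta'}\cdots P_{t-1}^{\theta'}(V_{t,t}^\theta-V_{t,t}^{\theta'}).$$

Its oscillation is therefore at most $C(t-u+1)\rho^{t-u}\|\theta-\theta'\|$. The same telescoping, applied to measures, gives $\|\mu_u^\theta-\mu_u^{\theta'}\|_1\le C\|\theta-\theta'\|$.

For $t>u$,
$$k_{u,t}(\theta,s)=\int\nabla\pi_\theta(a\mid s)\int V_{u+1,t}^\theta(s')\,P(ds'\mid s,a,\xi_u)\,da.$$
Adding a constant to $V_{u+1,t}^\theta$ leaves this expression unchanged. Thus $k_{u,t}$ and $h_{u,t}$ are bounded by $C\rho^{t-u}$ and have Lipschitz constant $C(t-u+1)\rho^{t-u}$. The case $t=u$ is immediate.

The likelihood-ratio formula gives $\nabla f_t=\sum_{u\le t}h_{u,t}$, so the boundedness and Lipschitz claims follow by summation. In (8), all terms cancel except some with $u<a\le t$ or $u\le T<t$. Their norms have a bounded sum.

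(b) The averages in (3) have uniformly bounded and uniformly Lipschitz gradients. By the Arzelà–Ascoli theorem, so does $J$.

Let $\phi=\hat J_l-J$, and let $\Theta$ contain a ball with center $\theta_*$ and radius $r_0$. For $\theta\in\Theta$ and $x\in(0,1]$, it also contains the ball of radius $xr_0$ about $\theta'=\theta+x(\theta_*-\theta)$. Taylor's formula in the direction of $\nabla\phi(\theta')$ gives $\|\nabla\phi(\theta')\|\le C(\delta_l/x+x)$. The same bound holds at $\theta$ by Lipschitz continuity. Take $x=\sqrt{\delta_l/2}$, or let $x\to0$ if $\delta_l=0$. ∎

### S2. Proof of Lemma 1

*Step 1: the conditional mean.* Let $\mathcal F_v$ be the history up to and including $s_v$. Put $L=L_l$ and $v=l-3L$. Assumption 2 gives $\chi_l\ge1/l$ and $\chi_lL\to0$. Hence, for all large $l$, we have $v\ge1$ and $1/\chi_v\ge1/\chi_l-3L\ge1/(2\chi_l)$. Since $\Theta$ is bounded,

$$\|\theta^u-\theta^v\|\le CL\chi_l\qquad(v\le u\le l).$$

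Condition on $\mathcal F_v$. Replacing $\psi_{\theta^l}$ by $\psi_{\theta^v}$ changes (4) by $O(L^2\chi_l)$. Next, couple the trajectory slot by slot with one that uses $\pi_{\theta^v}$ from slot $v$ on. The two differ by slot $l$ with probability $O(L^2\chi_l)$. The estimator has norm $O(L)$, so its conditional mean changes by $O(L^3\chi_l)$.

Consider the frozen trajectory and $l-2L<u\le l-L$. The mean of $\psi_{\theta^v}(s_u,a_u)c_t$ is zero for $t<u$. For $t\ge u$, it equals $h_{u,t}(\theta^v)+O(\rho^{L+t-u})$, by (2) and Lemma 3(a). Now

$$\sum_{t=u}^{u+L-1}(c_t-\bar J^l)=\sum_{t=u}^{u+L-1}c_t-\frac12\sum_{t=l-2L+1}^lc_t.$$

After multiplication by the score, each of the two sums on the right has mean $H_u(\theta^v)+O(\rho^L)$.

Set $H_u=0$ for $u\le0$, and define
$$\bar H_l=\frac1{L_l}\sum_{j=L_l}^{2L_l-1}H_{l-j},\qquad Z_l=\bar g^l-\mathbb E[\bar g^l\mid\mathcal F_{l-3L_l}].$$
Since $\bar H_l$ is Lipschitz and $\chi_lL_l^3+\rho^{L_l}\le C\sqrt{b_l}$, we obtain

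$$\|2\bar g^l-2Z_l-\bar H_l(\theta^l)\|\le C\sqrt{b_l}.\tag{9}$$

For the finitely many small $l$, set $Z_l=0$ and enlarge $C$.

*Step 2: the noise.* Fix $l$ and split $\{1,\dots,l\}$ into residue classes modulo $3L_l+1$. The variable $Z_t$ is $\mathcal F_{t+1}$-measurable and is centered given $\mathcal F_{t-3L_t}$. Within each class, the $Z_t$ are therefore martingale differences, with norms at most $CL_l$.

Apply Azuma's inequality to each class and coordinate. Then use Minkowski's inequality, Cauchy–Schwarz over the classes, and $\sum_tw_{l,t}^2\le\chi_l$. For all $p\ge2$, this gives

$$\big(\mathbb E\|(FZ)_l\|^p\big)^{1/p}\le C\sqrt{p\,\chi_lL_l^3}.$$

Taking $p=2$ yields $\mathbb E\|(FZ)_l\|^2\le Cb_l$. Taking $p=2\log l$ and applying Markov's inequality and the Borel–Cantelli lemma yields $(FZ)_l\to0$ almost surely.

*Step 3: the buffer delay.* Fix $\theta$, and define
$$W_l=\sum_{u\le l}H_u(\theta),\qquad R(l,L)=\frac1L\sum_{j=L}^{2L-1}(W_{l-j}-W_l).$$
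Then $\|R(l,L)\|\le CL$. The difference $(L+1)R(l,L+1)-LR(l,L)$ consists of three terms of size $O(L)$, so $\|R(l,L+1)-R(l,L)\|\le C$.

We also have $\bar H_l-H_l=R(l,L_l)-R(l-1,L_l)$. Since $L_l$ is nondecreasing, telescoping gives $\|\sum_{t\le l}(\bar H_t-H_t)\|\le CL_l$. Together with (8) and Lemma 2(a), this yields

$$\sup_\theta\|(F\bar H(\theta))_l-\nabla\hat J_l(\theta)\|\le C\chi_lL_l.\tag{10}$$

*Step 4: the motion of the iterates.* Since $\sum_{t\le j}w_{l,t}=w_{l,j}/\chi_j$,

$$\sum_{t\le l}w_{l,t}\|\bar H_t(\theta^t)-\bar H_t(\theta^l)\|\le C\sum_{j<l}\eta_j\|d_j\|\sum_{t\le j}w_{l,t}\le C\big(F(\nu\|d\|)\big)_l.$$

Apply $F$ to (9), then use this bound, (10) and Jensen's inequality. We obtain (7) with
$$\epsilon_l=C\big(\|(FZ)_l\|^2+b_l+(Fb)_l\big).$$
The right side of (7) tends to zero by Step 2 and Lemma 2(a), because $\nu_l\to0$, $b_l\to0$ and $d_l$ is bounded. ∎

### S3. Proof of Theorem 1

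Put $\alpha=1/(4\varsigma)$, $g_l=2\tilde g^l$ and $e_l=g_l-\nabla J(\theta^l)$. Then $\theta_c^l=\Pi_\Theta(\theta^l-\alpha g_l)$, where $\Pi_\Theta$ is the Euclidean projection. The projection inequality gives

$$G_l\triangleq-\langle g_l,d_l\rangle\ge\|d_l\|^2/\alpha.$$

Let $V_l=G_l+\|e_l\|^2$ and $r(\theta)=\|\Pi_\Theta(\theta-\alpha\nabla J(\theta))-\theta\|$. The residual $r$ is Lipschitz and vanishes exactly on $\mathcal K$. Since projections are nonexpansive, $r(\theta^l)^2\le CV_l$.

Lemmas 1 and 3(b) give, almost surely,

$$\|e_l\|^2\le C\big(\delta_l+\epsilon_l+(F(\nu^2\|d\|^2))_l\big)=C\delta_l+o(1).\tag{11}$$

For all large $l$, smoothness of $J$ gives

$$\begin{aligned}
J(\theta^{l+1})-J(\theta^l)&\le\eta_l\big(-G_l+\|e_l\|\|d_l\|+C\eta_l\|d_l\|^2\big)\\
&\le-\tfrac12\eta_lG_l+\alpha\eta_l\|e_l\|^2.
\end{aligned}\tag{12}$$

*Part 1.* Summing (12) and using (11) and (E1), we get
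$$R_T\triangleq\frac{\sum_{l\le T}\eta_lr(\theta^l)^2}{\sum_{l\le T}\eta_l}\to0.$$
After $j\le T$ halvings, the box in the output rule holds a fraction at least $2^{-j}$ of the weight. It therefore contains an iterate with $r^2\le2^jR_T$. It also contains $\hat\theta^T$, so
$$r(\hat\theta^T)\le\sqrt{2^jR_T}+C2^{-j/n_\theta}.$$
Let $T\to\infty$ and then $j\to\infty$.

*Part 2.* Partition time into consecutive windows $I_k$ with first elements $l_k$. Put
$$J_k=J(\theta^{l_k}),\qquad U_k=\sum_{l\in I_k}\eta_lG_l,\qquad E_k=\sum_{l\in I_k}\eta_l\|e_l\|^2.$$
By (11) and (E2), $E_k\to0$. By (12), $J_{k+1}\le J_k-U_k/2+\alpha E_k$ for large $k$. By Cauchy–Schwarz, the path length over $I_k$ is at most $\sqrt{2\alpha U_k}$. Some $l\in I_k$ has $V_l\le U_k+E_k$, so

$$\max_{l\in I_k}r(\theta^l)\le C\sqrt{U_k+E_k}.\tag{13}$$

Suppose that $\liminf J_k<\limsup J_k$. Choose $y\notin J(\mathcal K)$ strictly between them. Then $J_k\le y<J_{k+1}$ for infinitely many $k$. Along these $k$ we have $U_k\le2\alpha E_k\to0$, so $J_k\to y$ and $r(\theta^{l_k})\to0$. By compactness $y\in J(\mathcal K)$, a contradiction.

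Hence $J_k$ converges, and $U_k\to0$. It follows that $J(\theta^l)$ converges, and (13) gives $r(\theta^l)\to0$.

*Analytic problems.* Choose $m$ with $\lambda\rho^m\le1/4$, and consider complex $z$ within a small distance $\epsilon$ of $\Theta$. By the identity theorem, $\pi_z(\cdot\mid s)$ has total mass one. By Cauchy's estimate, it is within $C\epsilon$ in $L^1$ of $\pi_\theta(\cdot\mid s)$, where $\theta$ is the point of $\Theta$ nearest to $z$.

For small $\epsilon$, every product of at most $m$ consecutive kernels $P_l^z$ thus has norm at most 2. A product $Q$ of exactly $m$ contracts complex zero-mass measures by the factor $3/4$. Indeed, the product at $\theta$ contracts them by $1/2$, as one sees from real and imaginary parts, and the perturbation adds at most $1/4$.

Let $\mu_1$ be the initial law. For any complex measure $\mu$ of mass one,
$$\|\mu Q\|_1\le\|\mu_1Q\|_1+\tfrac34\|\mu-\mu_1\|_1\le3+\tfrac34\|\mu\|_1.$$
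So the measures $\mu_l^z$, and hence the holomorphic functions $f_l(z)$, are uniformly bounded. By Montel's theorem applied to the averages in (3), $J$ extends analytically to a neighborhood of $\Theta$.

We use the nonsmooth Łojasiewicz inequality [19, Thm. 3.1], which holds near each critical point of a subanalytic function that is continuous on its closed domain. Apply it to $J$ plus the indicator function of $\Theta$. For each $\theta^*\in\mathcal K$, it provides $\vartheta\in(1/2,1)$ and $C$ such that

$$|J(\theta)-J(\theta^*)|\le C\operatorname{dist}\big(-\nabla J(\theta),N_\Theta(\theta)\big)^{2\vartheta}\tag{14}$$

for all $\theta\in\Theta$ near $\theta^*$. Thus $J$ is locally constant on the compact set $\mathcal K$, and $J(\mathcal K)$ is finite.

*Part 3.* For later use, let (E3) hold with any $q\in[0,2]$, and put $\omega_l=\min(S_l,M)^q$. Below, $A$ denotes almost surely finite random constants that do not depend on $M$ or $T$.

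Lemmas 1 and 2(c) give $\mathbb E\sum_lS_l^q\eta_l\epsilon_l<\infty$. By (11), Lemma 2(c) and $\nu_l\to0$,

$$\sum_{l\le T}\omega_l\eta_l\|e_l\|^2\le A+C\sum_{l\le T}\omega_l\eta_l\nu_l^2G_l\le A+\frac1{4\alpha}\sum_{l\le T}\omega_l\eta_lG_l.$$

Multiplying (12) by $\omega_l$ and summing, we obtain

$$\sum_{l\le T}\omega_l\eta_lV_l\le A+\Big(4+\frac1\alpha\Big)\sum_{l\le T}\omega_l\big(J(\theta^l)-J(\theta^{l+1})\big).\tag{15}$$

For $q=0$, the right side telescopes, so $\sum_l\eta_lV_l<\infty$. Then $U_k+E_k\to0$, and (13) gives $r(\theta^l)\to0$. By (12), the positive increments of the bounded sequence $J(\theta^l)$ are summable. It therefore has a limit $J_\infty$.

*Part 4.* Part 3 applies, so $\theta^l$ approaches the compact set $\mathcal K\cap\{J=J_\infty\}$. By a finite covering, (14) holds on a neighborhood of this set with a common exponent $\vartheta\in(1/2,1)$ and a common constant. Put $\Delta_l=J(\theta^l)-J_\infty$. We claim that

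$$|\Delta_l|\le AV_l^\vartheta\quad\text{for all large }l.\tag{16}$$

If $V_l$ exceeds a fixed small threshold, this holds because $|\Delta_l|\le2$. Otherwise $\theta_c^l$ lies in the neighborhood. Since $-g_l-d_l/\alpha\in N_\Theta(\theta_c^l)$, the distance in (14) at $\theta_c^l$ is at most $C\sqrt{V_l}$. Also $|J(\theta_c^l)-J(\theta^l)|\le CV_l$. This proves (16).

Decreasing $q$ preserves (E3), so we may assume $1<q<\min\{2,\vartheta/(1-\vartheta)\}$. The sum $\Sigma_M=\sum_l\omega_l\eta_lV_l$ is finite by Part 3. Sum by parts in (15) and let $T\to\infty$. The boundary term $\omega_T\Delta_{T+1}$ tends to zero, and $0\le\omega_l-\omega_{l-1}\le q\omega_l\eta_l/S_l$. By (16) and Young's inequality,

$$\Sigma_M\le A+A\sum_l\omega_l\eta_l\frac{V_l^\vartheta}{S_l}\le A+\frac12\Sigma_M+A\sum_l\eta_lS_l^{\,q-1/(1-\vartheta)}.$$

The last series converges because its exponent is less than $-1$. Letting $M\to\infty$ gives $\sum_lS_l^q\eta_lV_l<\infty$. Finally,

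$$\sum_l\eta_l\|d_l\|\le\Big(\sum_l\eta_lS_l^{-q}\Big)^{1/2}\Big(\alpha\sum_lS_l^q\eta_lV_l\Big)^{1/2}<\infty.$$

So $\theta^l$ converges, and its limit lies in $\mathcal K$ by Part 3. ∎

### S4. Proof of Theorem 2

Write $x^-=\max(-x,0)$. The functions $\hat J_l-J$ are uniformly Lipschitz. By a finite-net argument, (E2) therefore fails already at one point $\theta_0$. Splitting into positive and negative parts, we find a sign and an $\epsilon\in(0,1]$ such that

$$y_l=\pm\big(\hat J_l(\theta_0)-J(\theta_0)\big)+\epsilon\quad\text{satisfies}\quad\limsup_{\min I\to\infty}\sum_{l\in I}\eta_ly_l^->0,\tag{17}$$

where $I$ ranges over windows.

The new action is a pair $(a,B)$. The component $a\sim\pi_{\theta_0}(\cdot\mid s)$ drives the original dynamics. The bit $B$ is drawn independently with $\Pr(B=1)=(1+2p)/4$. This policy is a mixture, with weights $1-p$ and $p$, of two fixed policies with $\Pr(B=1)=1/4$ and $3/4$. The new cost is

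$$\tfrac13B_l\big(\pm(c_l-J(\theta_0))+\epsilon\big)\in[-1,1].$$

Assumption 1 holds. The objective is $\epsilon(1+2p)/12$, whose only KKT point is $p=0$. The filtered objective has derivative $y_l/6$, so Lemma 1 gives $g_l=y_l/6+o(1)$ almost surely.

On the event $p^l\to0$, we thus have
$$d_l=\Pi_{[0,1]}(p^l-\alpha g_l)-p^l=\min\{1,\alpha y_l^-/6\}+o(1).$$
On the same event, $\sum_{l\in I}\eta_ld_l=p^{\max I+1}-p^{\min I}\to0$. Since $y_l$ is bounded, this contradicts (17). The event therefore has probability zero. ∎

### S5. Proof of Theorem 3

*Sufficiency in parts 1 and 2.* By Lemma 2(a),

$$\delta_l\le2\chi_l\max_{T\le l}\sup_\theta\Big|\sum_{t\le T}(f_t(\theta)-J(\theta))\Big|.$$

In part 1, this gives $\delta_l=O(l^{\zeta-\kappa_1})$. Up to logarithmic factors, $b_l=O(l^{-\kappa_1})$ and $S_l=O(l^{1-\kappa_2})$. The three conditions follow by comparing exponents.

If the input has period $m$, then (2) gives $|f_{l+m}-f_l|\le C\rho^l$. So $f_l$ is within $C\rho^l$ of a periodic sequence, uniformly in $\theta$, and we may take $\zeta=0$.

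In part 2, the convergence in (3) is uniform because the $f_l$ are uniformly Lipschitz. Hence $\delta_l=o(l\chi_l)\to0$.

*Sufficiency in part 3.* Fix $\theta$ and $n$. For $l>n$, let $\varphi_l$ be the expected cost in slot $l$ when $\pi_\theta$ is started from a fixed state in slot $l-n$. It is a bounded function of $\xi_{l-n},\dots,\xi_l$, and $|f_l(\theta)-\varphi_l|\le2\lambda\rho^n$.

By Birkhoff's theorem, $\varphi_l$ almost surely has a Cesàro limit $\bar\varphi$. Letting $n\to\infty$ shows that $J(\theta)$ exists, with $|J(\theta)-\bar\varphi|\le2\lambda\rho^n$. This holds simultaneously on a countable dense subset of $\Theta$, and hence on all of $\Theta$ by Lemma 3(a).

For $m\ge1$ and $l>n$, put
$$z_l=\Big|\frac1m\sum_{j=0}^{m-1}(\varphi_{l+j}-\bar\varphi)\Big|,$$
and set $z_l=0$ for $l\le n$. The Cesàro limit $\bar z$ of $z_l$ is the conditional expectation of $z_{n+1}$ given the invariant $\sigma$-field. By Birkhoff's theorem and dominated convergence, $\bar z\to0$ almost surely as $m\to\infty$.

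The difference between $\varphi_l$ and its $m$-term moving average has partial sums of size $O(m)$. Lemma 2(a) therefore gives

$$|\hat J_l(\theta)-J(\theta)|\le(Fz)_l+C\rho^n+C(m+n)\chi_l.\tag{18}$$

Since $\eta_l$ is nonincreasing and has a divergent sum, summation by parts shows that the $\eta$-weighted mean of $z_l$ also tends to $\bar z$. By Lemma 2(b), so does that of $(Fz)_l$. Let $m\to\infty$ and then $n\to\infty$ in (18), and pass to the supremum over $\theta$ by finite nets. This proves (E1).

The same argument proves (E2) once we know that, over windows,

$$\sum_{l\in I}\eta_l(z_l-\bar z)\to0\quad\text{as }\min I\to\infty.\tag{19}$$

Let $I=[a,b]$. The partial sums of $z_l-\bar z$ up to time $l$ are $o(l)$. By summation by parts, the absolute value of the sum in (19) is at most

$$o(1)\Big(a\eta_a+b\eta_b+\sum_{l=a}^{b-1}l(\eta_l-\eta_{l+1})\Big)\le o(1)\,(2a\eta_a+2).$$

This proves (19) when $\eta_l=O(1/l)$.

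*Sufficiency in part 4.* Write $\kappa=\kappa_2$. We use Chow's strong law for delayed sums [20], [21]: if $Y_i$ are i.i.d. and centered, $0<\kappa<1$, and $\mathbb E|Y_1|^{1/\kappa}<\infty$, then almost surely

$$\max_{j\le i^\kappa}|Y_{i+1}+\dots+Y_{i+j}|=o(i^\kappa).$$

By concatenation, the range may be enlarged to $j\le Ci^\kappa$.

A regenerative input is ergodic, so $\bar\varphi$ and $\bar z$ are constants. Let $X_i$ be the length of cycle $i$, and let $Y_i$ be the sum of $z_l-\bar z$ over that cycle. For $i>n$, $Y_i$ is a fixed function of cycles $i-n,\dots,i+m$, and $|Y_i|\le2X_i$. These variables are identically distributed, and they are independent within each residue class modulo $n+m+1$. They are centered, by the strong law and the relation $\sum_{j\le i}Y_j=o(i)$. Chow's law applies to each residue class, and hence its conclusion holds for the whole sequence.

A window starting at $a$ has $O(a^\kappa)$ slots. The cycles that meet it have indices of order $a$. They also have lengths $o(a^\kappa)$, since $X_i=o(i^\kappa)$ by Borel–Cantelli. So all partial sums of $z_l-\bar z$ inside the window are $o(a^\kappa)$, uniformly. Summation by parts against $\eta_l\le a^{-\kappa}$ gives (19).

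*Bad inputs.* Take one state and $c_l=\xi_l\in\{0,1\}$, where $\xi$ has Cesàro mean $1/2$. Apply the construction of Section S4 with the plus sign and $\epsilon=1/4$. The resulting problem is analytic, and the input is bad provided that

$$\limsup_{\min I\to\infty}\sum_{l\in I}\eta_l\big((F\xi)_l-\tfrac14\big)^->0.\tag{20}$$

For part 2, assume $l\chi_l\to\infty$. Define
$$t_1=1,\qquad n_k=\big\lceil(t_k/\chi_{3t_k})^{1/2}\big\rceil,\qquad t_{k+1}=t_k+2n_k.$$
Then $n_k=o(t_k)$ and $n_k\chi_{3t_k}\to\infty$. Fill $[t_k,t_{k+1})$ with $n_k$ zeros followed by $n_k$ ones, so that the Cesàro mean is $1/2$.

For large $k$, each slot of the run of zeros multiplies $F\xi$ by at most $1-\chi_{3t_k}$. So $(F\xi)_l\le1/8$ in all but $o(n_k)$ slots of that run. The sequence $((F\xi)_l-1/4)^-$ therefore has lower Cesàro mean at least $1/16$. By summation by parts, its lower $\eta$-weighted mean is also at least $1/16$, which implies (20).

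For parts 3 and 4, take a stationary renewal process with cycle length $X$. On each cycle, let $\xi$ equal an independent fair bit. Suppose that

$$\sum_l\Pr(\eta_lX\ge1)=\infty.\tag{21}$$

Fix an integer $m>\mathbb EX$. By the strong law, cycle $i$ ends before slot $mi$ for all large $i$. By monotonicity, (21) gives $\sum_i\Pr(\eta_{mi}X\ge1)=\infty$. The second Borel–Cantelli lemma then shows that infinitely many cycles have label 0 and satisfy $\eta_{mi}X_i\ge1$. Each such cycle with large $i$ contains a window. On these windows, Lemma 2(b) gives $\sum_{l\in I}\eta_l(F\xi)_l\to0$, so (20) holds almost surely.

For $\eta_l=l^{-\kappa_2}$, condition (21) is equivalent to $\mathbb EX^{1/\kappa_2}=\infty$. This completes part 4.

If $l\eta_l$ is unbounded, choose $l_j$ with $l_j\eta_{l_j}\ge2^j$. Draw $j\ge1$ with probability proportional to $2^{-j}\eta_{l_j}$, and put $X=\lceil1/\eta_{l_j}\rceil$. Then $\mathbb EX<\infty$. The sum in (21) is at least a positive multiple of $\sum_j2^{-j}l_j\eta_{l_j}=\infty$. This completes part 3. ∎

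## References

[1] L. Zhang, A. Liu, and K. Wang, "A hybrid reinforcement learning framework for hard latency constrained resource scheduling," arXiv:2504.03721, 2025.

[2] W. Willinger, M. S. Taqqu, R. Sherman, and D. V. Wilson, "Self-similarity through high-variability: Statistical analysis of Ethernet LAN traffic at the source level," *IEEE/ACM Trans. Netw.*, vol. 5, 1997.

[3] C. Tian, A. Liu, G. Huang, and W. Luo, "Successive convex approximation based off-policy optimization for constrained reinforcement learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[4] A. Liu, Z. Zhou, and K. Wang, "Fused constrained policy reuse optimization for wireless resource allocation," arXiv:2607.09498, 2026.

[5] B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai, "Non-asymptotic analysis of biased stochastic approximation scheme," in *Proc. COLT*, 2019.

[6] S. Ganesh, W. U. Mondal, and V. Aggarwal, "Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs," in *Proc. AISTATS*, 2025.

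[7] A. K. Paul and S. Bhatnagar, "Stochastic mirror descent under iterate-dependent Markov noise: Analysis in the asymptotic and finite time regimes," arXiv:2605.15538, 2026.

[8] H. Mao, S. B. Venkatakrishnan, M. Schwarzkopf, and M. Alizadeh, "Variance reduction for reinforcement learning in input-driven environments," in *Proc. ICLR*, 2019.

[9] A. Kar et al., "Policy gradient methods for non-Markovian reinforcement learning," arXiv:2605.10816, 2026.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[11] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[12] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Adv. Appl. Probab.*, vol. 28, 1996.

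[13] S. Laruelle and G. Pagès, "Stochastic approximation with averaging innovation applied to finance," *Monte Carlo Methods Appl.*, vol. 18, 2012.

[14] V. Anantharam and V. S. Borkar, "Stochastic approximation with long range dependent and heavy tailed noise," *Queueing Syst.*, vol. 71, 2012.

[15] S. Chandak, A. Yadav, A. Ozgur, and N. Bambos, "Heavy-tailed and long-range dependent noise in stochastic approximation: A finite-time analysis," arXiv:2603.19648, 2026.

[16] V. S. Borkar, "Stochastic approximation in non-Markovian environments revisited," arXiv:2603.21091, 2026.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*. Springer, 1999.

[18] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, 2015.

[19] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

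[20] Y. S. Chow, "Delayed sums and Borel summability of independent, identically distributed random variables," *Bull. Inst. Math. Acad. Sinica*, vol. 1, 1973.

[21] T. L. Lai, "Limit theorems for delayed sums," *Ann. Probab.*, vol. 2, 1974.
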